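# A short proof of the average optimality of a nonparametric adaptive policy with unbounded costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minjárez-Sosa (1999) proved that a Markov control process with unbounded costs and unknown noise density can be controlled optimally on average by solving estimated discounted problems with discount factors tending to one. We derive this theorem from one elementary comparison inequality. We keep his drift and minorization conditions and his domination conditions on the cost and the density. The proof uses no ergodic theorem. It needs no rate for the estimators, and no condition on the discount factors except convergence to one.

## 1. Introduction

Let a controlled system evolve by

$$x_{t+1}=F(x_t,a_t,\xi_t),\qquad t=0,1,\dots, \tag{1}$$

where the disturbances $\xi_t$ are observed and i.i.d., with a density $\varrho$ that the controller does not know. At time $t$ the controller forms an estimate $\varrho_t$ and acts almost optimally for the $\alpha_t$-discounted problem with density $\varrho_t$, where $\alpha_t\to1$. For bounded costs this policy goes back to [2] and [7]. Minjárez-Sosa [11, Theorem 5.3] proved its average optimality for unbounded costs under drift, minorization and domination conditions, using the estimators of [4] and [5]. Our purpose is to give a simpler proof of that theorem.

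The proof in [11], the only one known to us, takes three results from [3]: an optimality inequality, a uniform bound on the relative discounted values, and the limit of the normalized discounted values. It then compares the true and estimated value functions in norms that change with $t$, losing a factor $(1-\alpha_t)^{-3}$. Finally, it telescopes over the intervals on which $\alpha_t$ is constant. The discount factors must therefore increase slowly and change rarely.

All of these steps can be avoided by centring the value functions at their mean under the minorizing measure, rather than at a fixed state. The transition operator shrinks the norm of centred functions, and it follows in a few lines that any two approximate solutions of the average cost optimality equation are close (Lemma 4.2). This one inequality bounds the relative values, produces an exact solution, and controls the estimation error uniformly in the discount factor. Only textbook facts on discounted dynamic programming are quoted without proof.

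Several ingredients are known. Subtracting a minorizing measure from a kernel is the basis of Nummelin's splitting [12]. Vega-Amaya [13], and Küenle and Schurath [9] for games, solve average cost equations through the resulting contractions. Our centring is suggested by that approach, and the solvability of the equation is not new. A counterpart of Lemma 4.2 for finite unichain models is given by Zurek and Chen [14, Lemma 4.3]. The estimate behind Lemma 4.3 comes from [4], and the last step is Mandl's discrepancy argument [10]. For perturbations of average cost models with bounded costs, see [6, Chapter 3] and [8].

Sections 2 and 3 fix the model and the hypotheses. Section 4 contains three short lemmas, and Section 5 proves the theorem.

## 2. The control model

The state space $X$ and the action space $A$ are Borel spaces, $\xi_t\in\mathbb R^k$, and $F$ is Borel. The set $\mathbb K=\{(x,a):a\in A(x)\}$ of feasible pairs is Borel, as is the cost $c:\mathbb K\to[0,\infty)$. We write $\mathbb F$ for the set of Borel maps $f$ with $f(x)\in A(x)$ for all $x$. As in [11], this set is nonempty.

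Let $\Pi$ be the class of policies, which may be randomized and may use past states, actions and disturbances. Put

$$J(\pi,x)=\limsup_{n\to\infty}\frac1nE_x^\pi\sum_{t=0}^{n-1}c(x_t,a_t),\qquad J(x)=\inf_{\pi\in\Pi}J(\pi,x).$$

For a density $\mu$ and $\alpha\in(0,1)$, let $V_\alpha^\mu(x)$ be the infimum over $\Pi$ of the expectation of $\sum_t\alpha^tc(x_t,a_t)$ when the disturbances have density $\mu$. Define

$$Q_\mu u(x,a)=\int u[F(x,a,s)]\mu(s)\,ds,\qquad Q=Q_\varrho,$$

$$Tu(x)=\inf_{a\in A(x)}\{c(x,a)+Qu(x,a)\}.$$

We allow universally measurable policies. This changes none of the optimal costs: for a fixed initial state, disintegrating the laws of $(x_t,a_t)$ gives a Borel Markov policy with the same laws.

The following facts hold in every Borel model with nonnegative costs [1, Corollary 9.4.1 and Propositions 9.8, 7.50]. The function $V_\alpha^\mu$ is universally measurable and

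$$V_\alpha^\mu(x)=\inf_{a\in A(x)}\{c(x,a)+\alpha Q_\mu V_\alpha^\mu(x,a)\}. \tag{2}$$

Moreover, for each $\theta>0$ one can choose $a\in A(x)$, universally measurably in $x$, so that

$$c(x,a)+\alpha Q_\mu V_\alpha^\mu(x,a)\le V_\alpha^\mu(x)+\theta. \tag{3}$$

An action satisfying (3) is called a *$\theta$-minimizer at $x$ for $(\mu,\alpha)$*.

## 3. Assumptions

Fix a Borel function $W:X\to[1,\infty)$, and set $\|u\|=\sup_x|u(x)|/W(x)$ for any real function $u$ on $X$. The universally measurable functions of finite norm form a Banach space $L_W^\infty$. We write $u^+=\max\{u,0\}$, and $m(u)$ for the integral of $u$ with respect to a measure $m$.

**Assumption 3.1.** $c(x,a)\le W(x)$ on $\mathbb K$.

**Assumption 3.2.** There are $p>1$, $\beta_0\in[0,1)$ and a probability measure $m$ on $X$ with $b_0:=m(W^p)<\infty$ such that each $f\in\mathbb F$ admits a function $\psi_f\ge0$ satisfying, for all $x\in X$ and Borel $B\subset X$,

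(a) $Q1_B(x,f(x))\ge\psi_f(x)m(B)$;

(b) $QW^p(x,f(x))\le\beta_0W^p(x)+\psi_f(x)b_0$.

**Assumption 3.3.** There are $\varepsilon\in(0,1/2)$ and nonnegative measurable functions $\bar\varrho,\varphi$ on $\mathbb R^k$ such that, with $q=1+2\varepsilon$,

(a) $\varrho\in L_q(\mathbb R^k)$ and $\varrho\le\bar\varrho$ a.e.;

(b) $W[F(x,a,s)]\le\varphi(s)W(x)$ for $(x,a)\in\mathbb K$ and $s\in\mathbb R^k$;

(c) $H:=\big(\int\varphi^2\bar\varrho^{\,1-2\varepsilon}\,ds\big)^{1/2}<\infty$.

**Remark 3.4.** Each of these conditions is part of Assumptions 3.1 and 3.3 of [11]. We do not use the remaining hypotheses there: semicontinuity of $c$, $\sigma$-compactness of $A(x)$, smoothness of $\varrho$, Harris recurrence, and $\inf_f m(\psi_f)>0$.

Assumptions 3.1–3.3 are in force from now on. Put $\beta=\beta_0^{1/p}<1$, $b=b_0^{1/p}\ge1$ and $p'=p/(p-1)$. As in [11], estimates are taken from the set

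$$D=\{\mu\in L_q:\ \mu\text{ is a density},\ \mu\le\bar\varrho\text{ a.e.},\ Q_\mu W\le\beta W+b\text{ on }\mathbb K\}.$$

For $\mu\in D$, iterating the last inequality gives $0\le V_\alpha^\mu\le[W+b/(1-\beta)]/(1-\alpha)$. Hence $V_\alpha^\mu\in L_W^\infty$.

## 4. Preliminary results

**Lemma 4.1.** (a) *If $u\in L_W^\infty$ and $m(u)=0$, then $Qu(x,a)\le\beta\|u^+\|W(x)$ on $\mathbb K$.*

(b) *We have $m(W)\le b$ and $\varrho\in D$. Also, $E_x^\pi W^p(x_t)\le W^p(x)+b_0/(1-\beta_0)$ for all $\pi$, $x$ and $t$.*

*Proof.* Fix $(x,a)\in\mathbb K$. By changing a member of $\mathbb F$ at one point, we obtain $f\in\mathbb F$ with $f(x)=a$. Let $\psi=\psi_f(x)$ and

$$R(B)=Q1_B(x,a)-\psi m(B).$$

By Assumption 3.2, $R$ is a nonnegative measure and $R(W^p)\le\beta_0W^p(x)$. Its mass is $1-\psi$, so $\psi\le1$. Hölder's inequality gives $R(W)\le\beta W(x)$ and $m(W)\le b$.

If $m(u)=0$, then $Qu(x,a)=R(u)\le\|u^+\|R(W)$, which proves (a). Adding $\psi m$ back to $R$ gives $QW\le\beta W+b$ and $QW^p\le\beta_0W^p+b_0$. The first inequality and Assumption 3.3(a) show that $\varrho\in D$. Iterating the second gives the moment bound. ∎

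Call $(j,h)\in\mathbb R\times L_W^\infty$ a *centred pair* if $m(h)=0$, and define its *residual* by

$$r(j,h)=\|j+h-Th\|.$$

The function $Th$ is never integrated below, so it need not be measurable.

**Lemma 4.2.** *Let $M=3b/(1-\beta)^2$. Any two centred pairs satisfy*

$$|j-j'|+\|h-h'\|\le M\,[r(j,h)+r(j',h')]. \tag{4}$$

*Proof.* Put $d=j-j'$, $u=h-h'$ and $r=r(j,h)+r(j',h')$. By symmetry we may assume $d\ge0$. Since $\inf_aQu\le Th-Th'\le\sup_aQu$, Lemma 4.1(a) applied to $u$ and $-u$ gives

$$-(\beta\|u\|+r)W\le d+u\le(\beta\|u^+\|+r)W. \tag{5}$$

Because $d\ge0$, the upper bound implies $\|u^+\|\le\beta\|u^+\|+r$. Thus $\|u^+\|\le r/(1-\beta)$, and so $d+u\le rW/(1-\beta)$. Integrating with respect to $m$ yields

$$d\le\frac{br}{1-\beta}.$$

From (5) and $W\ge1$ we also have $\|u\|\le d+\beta\|u\|+r$. Therefore

$$\|u\|\le\frac{d+r}{1-\beta}\le\frac{2br}{(1-\beta)^2}.$$

Adding the two bounds proves (4). ∎

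We treat estimation and discounting as a single perturbation of $Q$, of size

$$\eta(\mu,\alpha)=H\|\mu-\varrho\|_q^{q/2}+(1+b)(1-\alpha).$$

**Lemma 4.3.** *For $\mu\in D$, $\alpha\in(0,1)$ and $u\in L_W^\infty$,*

$$|Qu-\alpha Q_\mu u|\le\eta(\mu,\alpha)\|u\|W\quad\text{on }\mathbb K.$$

*Proof.* Since $|\mu-\varrho|\le\bar\varrho$ a.e., the Cauchy–Schwarz inequality gives

$$\int\varphi|\mu-\varrho|\,ds\le\int\varphi\,\bar\varrho^{\,1/2-\varepsilon}|\mu-\varrho|^{q/2}\,ds\le H\|\mu-\varrho\|_q^{q/2}.$$

By Assumption 3.3(b), $|Qu-Q_\mu u|$ is at most $\|u\|W$ times this quantity. Finally, $\mu\in D$ implies $(1-\alpha)|Q_\mu u|\le(1-\alpha)(1+b)\|u\|W$. ∎

Let $\varrho_t\in D$ be estimators, based on $\xi_0,\dots,\xi_{t-1}$, such that

$$\|\varrho_t-\varrho\|_q\to0\quad\text{in probability}. \tag{6}$$

The estimators of [11] have this property. There $\varrho_t$ is the point of $D$ nearest in $L_q$ to a preliminary estimator $\hat\varrho_t$, which is assumed to satisfy

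$$E\|\hat\varrho_t-\varrho\|_q^{qp'/2}=O(t^{-\gamma})\quad\text{for some }\gamma>0. \tag{7}$$

Since $\varrho\in D$, we have $\|\varrho_t-\hat\varrho_t\|_q\le\|\varrho-\hat\varrho_t\|_q$. Hence $\|\varrho_t-\varrho\|_q\le2\|\hat\varrho_t-\varrho\|_q$, and (6) follows.

## 5. Average optimality of the adaptive policy

**Definition 5.1.** Let $\alpha_t\in(0,1)$ and $\delta_t>0$. We denote by $\hat\pi$ any policy in $\Pi$ whose action $a_t$ is, for each $t\ge1$, a $\delta_t$-minimizer at $x_t$ for $(\varrho_t,\alpha_t)$. The initial action is arbitrary.

This includes the policy of [11, Definition 5.2], so the following statement contains [11, Theorem 5.3].

**Theorem 5.2.** *Let Assumptions 3.1–3.3 hold, and let $\varrho_t\in D$ satisfy (6). Suppose that $\alpha_t\to1$ and $\delta_t\to\delta<\infty$. Then the optimal average cost $J(x)$ is a constant $j^*$, and*

$$J(\hat\pi,x)\le j^*+\delta,\qquad x\in X.$$

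*Thus $\hat\pi$ is average cost optimal when $\delta=0$.*

We first prove a deterministic estimate for a single action.

**Lemma 5.3.** *There is a centred pair $(j^*,h^*)$ with $j^*+h^*=Th^*$. The function*

$$\Phi(x,a)=c(x,a)+Qh^*(x,a)-h^*(x)-j^*$$

*is nonnegative on $\mathbb K$. If $\mu\in D$, $\alpha\in(0,1)$ and $a$ is a $\theta$-minimizer at $x$ for $(\mu,\alpha)$, then*

$$\Phi(x,a)\le\theta+C\min\{\eta(\mu,\alpha),1\}\,W(x),\qquad C=2M(1+2M). \tag{8}$$

*Proof.* For $\mu\in D$ and $\alpha\in(0,1)$, write $\eta=\eta(\mu,\alpha)$ and consider the centred pair

$$j=(1-\alpha)\,m(V_\alpha^\mu),\qquad h=V_\alpha^\mu-m(V_\alpha^\mu).$$

Equation (2) becomes $j+h=\inf_a\{c+\alpha Q_\mu h\}$, so $r(j,h)\le\eta\|h\|$ by Lemma 4.3. The pair $(0,0)$ has residual at most $1$ by Assumption 3.1. Comparing these two pairs by (4) gives $\|h\|\le M(\eta\|h\|+1)$. As $\|h\|$ is finite,

$$\|h\|\le2M\quad\text{and}\quad r(j,h)\le2M\eta\qquad\text{whenever }\eta\le\frac1{2M}. \tag{9}$$

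Take $\mu=\varrho$ and let $\alpha\to1$ along a sequence. By (9) the residuals tend to zero, so by (4) the pairs form a Cauchy sequence. Its limit $(j^*,h^*)$ is centred and has residual zero, because $|m(u)|\le b\|u\|$ and $\|Tu-Tv\|\le(1+b)\|u-v\|$. Thus $j^*+h^*=Th^*$, and $\Phi\ge0$.

Now let $(\mu,\alpha)$ be arbitrary, and suppose first that $\eta\le1/(2M)$. By (4) and (9),

$$|j-j^*|+\|h-h^*\|\le2M^2\eta.$$

Inequality (3) says that $c+\alpha Q_\mu h\le j+h+\theta$ at $(x,a)$. At that point, Lemmas 4.3 and 4.1(a) therefore give

$$\begin{aligned}
\Phi&\le\theta+(Qh-\alpha Q_\mu h)+Q(h^*-h)+(h-h^*+j-j^*)\\
&\le\theta+(2M+2M^2+2M^2)\,\eta W=\theta+C\eta W.
\end{aligned}$$

Suppose instead that $\eta>1/(2M)$. Comparing $(j^*,h^*)$ with $(0,0)$ gives $|j^*|+\|h^*\|\le M$. Hence

$$\Phi\le(1+2M)W\le C\min\{\eta,1\}W.$$

This proves (8) in both cases. ∎

*Proof of Theorem 5.2.* Take $(j^*,h^*)$ from Lemma 5.3. Under any policy $\pi$, the disturbance $\xi_t$ is independent of $(x_t,a_t)$, so $E_x^\pi Qh^*(x_t,a_t)=E_x^\pi h^*(x_{t+1})$. Consequently,

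$$E_x^\pi\sum_{t=0}^{n-1}c(x_t,a_t)=nj^*+h^*(x)-E_x^\pi h^*(x_n)+\sum_{t=0}^{n-1}E_x^\pi\Phi(x_t,a_t). \tag{10}$$

By Lemma 4.1(b), all terms are finite and $E_x^\pi h^*(x_n)$ is bounded in $n$. Since $\Phi\ge0$, it follows that $J(\pi,x)\ge j^*$ for every $\pi$ and $x$.

Put $\eta_t=\min\{\eta(\varrho_t,\alpha_t),1\}$. These variables are bounded and tend to zero in probability, so $E\eta_t^{p'}\to0$. For $t\ge1$, inequality (8), Hölder's inequality and Lemma 4.1(b) give

$$E_x^{\hat\pi}\Phi(x_t,a_t)\le\delta_t+C\,(E\eta_t^{p'})^{1/p'}\Big(W^p(x)+\frac{b_0}{1-\beta_0}\Big)^{1/p}. \tag{11}$$

The right side tends to $\delta$. Dividing (10) by $n$, we obtain $J(\hat\pi,x)\le j^*+\delta$.

It remains to identify $j^*$. Apply the bound just proved with $\varrho_t\equiv\varrho$ and $\delta_t=1/t$, using the selectors from (3). This gives a policy with average cost at most $j^*$. Hence $J(x)=j^*$ for all $x$. ∎

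**Comments.** In [11] the sequence $\alpha_t$ is nondecreasing, changes value $o(n)$ times up to time $n$, and obeys a power condition tied to $\gamma$. That condition is printed as $1-\alpha_t=O(t^{-\nu})$, while formula (31) there uses $(1-\alpha_t)^{-1}=O(t^{\nu})$. Theorem 5.2 covers both readings, since it requires only $\alpha_t\to1$.

The proof also gives a rate. For the projected estimators satisfying (7), formulas (10) and (11) yield

$$E_x^{\hat\pi}\sum_{t=0}^{n-1}c(x_t,a_t)-nj^*\le\sum_{t=1}^{n-1}\delta_t+C'W(x)\Big[1+\sum_{t=1}^{n-1}\big(t^{-\gamma/p'}+1-\alpha_t\big)\Big],$$

where $C'$ does not depend on $x$, $n$, $\{\alpha_t\}$ or $\{\delta_t\}$. Faster convergence of the discount factors only improves this bound.
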